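\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\mF}{\mathcal F}
\newcommand{\mK}{\mathcal K}
\newcommand{\mQ}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\aux}{\mathrm{aux}}

\title{Optimal Rates and Quantization Floors for\\ Nonconvex-Nonconcave Minimax Training via Condition Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-free quantization and pruning train a compact network against a generator by solving a minimax problem. Zhu et al.\ bounded the quantization error of this training for convex-concave objectives, and proved linear convergence for smooth objectives under a two-sided Polyak--\L ojasiewicz (PL) condition. We allow nonsmooth convex regularizers and replace the two PL condition numbers by functions $\kappa_x,\kappa_y$ of the accuracy. Both the rate and the quantization floor are then governed by
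\[
\mK(\eps)=\min\bigl\{\kappa_x(\eps)\,\kappa_y(\eps/\kappa_x(\eps)),\ \kappa_y(\eps)\,\kappa_x(\eps/\kappa_y(\eps))\bigr\}.
\]
Reducing the duality gap from $O(\eps)$ to $\eps$ takes $\Theta(\mK(\eps))$ gradient queries. Suppose the loss is $L$-smooth and the $d$ weights of the compact network are rounded to a grid of spacing $\Delta$ in every query. This rate survives while $Ld\Delta^2\lesssim\eps/\mK(\eps)$, and beyond that threshold no method has a dimension-free guarantee. The lower bounds hold for all randomized algorithms, with the generator in full precision. For \L ojasiewicz exponents $\theta_x,\theta_y\in[1/2,1]$, not both $1/2$, the complexity is $\Theta(\eps^{1-4\theta_x\theta_y})$ and the floor is $\Theta((d\Delta^2)^{1/(4\theta_x\theta_y)})$. Under the two-sided PL condition the floor is $\Theta(\kappa_x\kappa_yLd\Delta^2)$.
\end{abstract}

\section{Introduction}
A trained network often has to be compressed when its training data are unavailable. One approach trains a small student to imitate the network while a generator searches for inputs on which the two disagree. The student's weights are rounded to low precision or made sparse by an $\ell_1$ penalty. Training is then a minimax problem in which one player is quantized or carries a nonsmooth regularizer.

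Zhu et al.~\cite{zhu} give two guarantees for this problem. Their Theorem~4.1 assumes a convex-concave objective and proves convergence to an error floor of order $\sqrt d\,\Delta$, where $d$ is the number of student weights and $\Delta$ is the quantization grain. Their Theorem~4.5 assumes an $L$-smooth objective with two-sided PL constants $\mu_1,\mu_2$, and proves convergence at rate $(1-\mu_1\mu_2^2/36L^3)^k$. As they point out, the first theorem excludes neural networks and the second excludes their own $\ell_1$ penalty. Neither comes with a lower bound. We ask how fast such problems can be solved without convexity, and how fine the student's grid must be.

\subsection*{Contributions}
We describe each player by a \emph{condition profile}, a PL condition number that may grow as the player approaches its best response. Our contributions are as follows.
\begin{itemize}
\item We give an alternating method that halves a duality gap of $2\eps$ in $O(\mK(\eps))$ iterations. It allows convex regularizers, constraints and a quantized student. In the setting of \cite[Theorem~4.5]{zhu} it needs $O(\frac{L^2}{\mu_1\mu_2}\log\frac1\eps)$ iterations in place of $O(\frac{L^3}{\mu_1\mu_2^2}\log\frac1\eps)$.
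\item For every pair of profiles above an absolute constant, we prove that randomized algorithms need $\Omega(\mK(\eps))$ queries. In particular, the players' \L ojasiewicz exponents multiply in the optimal complexity.
\item We determine, up to a constant factor, the coarsest grid that permits a dimension-free rate. Under the two-sided PL condition the resulting floor contains the product of both condition numbers, although only the student is quantized.
\end{itemize}

\section{Related Works}
\paragraph{Two-sided PL Games}
Yang, Kiyavash and He~\cite{ykh} proved the bound $O(\kappa_x\kappa_y^2\log\frac1\eps)$ for alternating gradient steps, and \cite{zhu} follows their argument. Chen, Yao and Luo~\cite{cyl} reduced it to $O(\kappa_x\kappa_y\log\frac{\kappa_y}\eps\log\frac1\eps)$ with a proximal outer loop. Rankawat et al.~\cite{rank} give bounds in terms of the coupling strength. These results concern smooth objectives and constant condition numbers. Two-sided gradient dominance, the case of exponent one, arises in Markov games~\cite{dfg}.

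\paragraph{Smoothed Descent Ascent}
The proximal anchor and three-term potential that we use are due to Zhang et al.~\cite{zxsl}. They were applied to one-sided PL problems in~\cite{yolh}. Li, Zhu and So~\cite{lzs} find $\eps$-stationary points in $O(\eps^{-2\max\{2\theta,1\}})$ iterations under a one-sided \L ojasiewicz condition; see also~\cite{zheng}. Our upper bound adapts this line of work with restarts and a test for moving the anchor. The main new argument is the lower bound.

\paragraph{Lower Bounds}
Tight deterministic bounds are known for minimization under the PL condition~\cite{yfl} and under \L ojasiewicz conditions~\cite{mkt}. Pan and Li~\cite{panli} treat stationary points of one-sided PL games. These constructions need gradient domination for only one player. We borrow zero-chains, random rotations and soft projections from~\cite{carmon}, a smoothed indicator of the last large coordinate from~\cite{arj}, and the insertion of dual chains between primal coordinates from~\cite{ltzj,panli}.

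\paragraph{Quantized Training}
BinaryConnect~\cite{bc} evaluates gradients at rounded weights and accumulates them in a full-precision buffer. Li et al.~\cite{li17} bound its error floor for convex minimization, and later analyses include~\cite{bwl,dock}. We know of no earlier tight quantization floor for nonconvex-nonconcave games.

\section{Minimax Training with Quantization and Pruning}
\subsection{Pruning via Convex Regularizers}
We consider $\min_x\max_y\mF(x,y)$, where $x\in\R^d$ is the student, $y$ is the generator, and
\[
\mF(x,y)=f(x,y)+r_x(x)-r_y(y).
\]
\begin{assumption}[Composite smoothness]\label{a1}
The gradient of $f$ is $L$-Lipschitz in $(x,y)$ on the whole space. The functions $r_x,r_y$ are proper, closed and convex, and their proximal maps are available.
\end{assumption}
This covers $\ell_1$ penalties and the box to which BinaryConnect clips its buffer. For $x\in\operatorname{dom}r_x$ and $y\in\operatorname{dom}r_y$, define
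\begin{align*}
\gap_x&=\mF(x,y)-\inf_{x'}\mF(x',y), & |\partial_x\mF|&=\dist(0,\nabla_xf+\partial r_x(x)),\\
\gap_y&=\sup_{y'}\mF(x,y')-\mF(x,y), & |\partial_y\mF|&=\dist(0,\nabla_yf-\partial r_y(y)).
\end{align*}
The duality gap is $\gap=\gap_x+\gap_y$.

\subsection{Nonconvexity via Condition Profiles}
A \emph{profile} is a nonincreasing function $\kappa:(0,\infty)\to[1,\infty)$ for which $t\kappa(t)$ is nondecreasing. Thus
\begin{equation}\label{eq:prof}
\kappa(t)\ge\kappa(t_0)\min\{1,t_0/t\}\qquad(t,t_0>0).
\end{equation}
\begin{assumption}[Two-sided domination]\label{a2}
Both gaps are finite, and there are profiles $\kappa_x,\kappa_y$ such that, wherever the respective gap is positive,
\[
L\gap_x\le\kappa_x(\gap_x)\,|\partial_x\mF|^2,\qquad
L\gap_y\le\kappa_y(\gap_y)\,|\partial_y\mF|^2 .
\]
\end{assumption}
Constant profiles give the two-sided PL condition. A profile proportional to $t^{1-2\theta}$ for small $t$ gives the \L ojasiewicz inequality $|\partial\mF|\gtrsim\gap^\theta$. We write
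\begin{equation}\label{eq:K}
\mK(\eps)=\min\bigl\{\kappa_x(\eps)\,\kappa_y(\eps/\kappa_x(\eps)),\ \kappa_y(\eps)\,\kappa_x(\eps/\kappa_y(\eps))\bigr\}.
\end{equation}
This function is nonincreasing, and \eqref{eq:prof} gives $\mK(\eps/t)\le t^3\mK(\eps)$ for $t\ge1$.

\subsection{Quantization via Anchored BinaryConnect}\label{sec:alg}
Let $\mQ$ be any rounding rule with $\|\mQ(x)-x\|\le\sqrt d\,\Delta$ on $\operatorname{dom}r_x$. Full precision is the case $\Delta=0$.

The method runs in stages. A stage with target $\eps$ sets $\eps'=\eps/50$. We describe it when the first term of \eqref{eq:K} attains $\mK(\eps')$. Otherwise it is applied to $-\mF$ with the players exchanged, still rounding only $x$. Put
\[
\eta=\frac{\eps'}{\kappa_x(\eps')},\qquad
\delta^2=\frac{\eta}{10^4L\,\kappa_y(\eta)}=\frac{\eps'}{10^4L\,\mK(\eps')} .
\]
Initialize an anchor $z=x$ and repeat the following steps.
\begin{enumerate}
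\item Update the buffer and then the generator:
\begin{align*}
x^+&=\prox_{r_x/(3L)}\Bigl(x-\tfrac1{3L}\bigl[\nabla_xf(\mQ(x),y)+2L(x-z)\bigr]\Bigr),\\
y^+&=\prox_{r_y/(80L)}\Bigl(y+\tfrac1{80L}\nabla_yf(\mQ(x^+),y)\Bigr).
\end{align*}
\item Call the step \emph{short} if $\|x^+-x\|^2+\|y^+-y\|^2\le\delta^2$. Replace $(x,y)$ by $(x^+,y^+)$.
\item After a short step, return $(x,y)$ if $L\|x-z\|^2\le4\eta$, and otherwise set $z=x$.
\end{enumerate}
Given a bound $\eps_0$ on the initial gap and a final target $\eps$, we run the stages with targets $2^k\eps<\eps_0$, $k\ge0$, in decreasing order.

\section{Convergence analysis}
Throughout, $c,C,\kappa_0$ denote positive absolute constants. The proofs are in the appendices.

\subsection{Upper Bound}
\begin{theorem}[Convergence with a quantized student]\label{thm:up}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold, the initial gap is at most $\eps_0$, and $0<\eps<\eps_0$. If
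\[
Ld\Delta^2\le c\,\eps/\mK(\eps),
\]
then the method returns a point with $\gap\le\eps$ after at most
\[
C\sum_{k\ge0:\ 2^k\eps<\eps_0}\mK(2^k\eps)
\]
iterations.
\end{theorem}
Without regularizers, smoothness gives $\|\nabla_x\mF\|^2+\|\nabla_y\mF\|^2\le2L\gap$. Hence the theorem also controls the stationarity measure of \cite[Theorem~4.5]{zhu}. With constant profiles it saves a factor $\kappa_y$ over that theorem and a logarithm over~\cite{cyl}.

\subsection{Lower Bounds}
A query at $(x,y)$ returns the exact value and the exact full gradient of $\mF$. A \emph{grid query} has $x\in\Delta\mathbb Z^d$ and arbitrary $y$. The output of an algorithm need not lie on the grid.

\begin{theorem}[Optimality of the rate and of the floor]\label{thm:low}
Let $\kappa_x,\kappa_y\ge\kappa_0$ be any profiles, let $L,\eps>0$, and let $d\ge\mK(\eps)^6$. There is a distribution over games on $\R^d\times\R^d$ that satisfy Assumptions~\ref{a1} and~\ref{a2}, with $r_x=r_y=0$ and $\gap(0,0)\le C\eps$, for which the following holds. The output of any randomized algorithm has $\gap>\eps$ with probability at least $9/10$ if either
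\begin{enumerate}
\item[(a)] it makes fewer than $c\,\mK(\eps)$ queries; or
\item[(b)] it makes fewer than $\lfloor d^{1/6}\rfloor$ queries, all of them grid queries, and $Ld\Delta^2\ge C\eps/\mK(\eps)$.
\end{enumerate}
\end{theorem}

The two theorems locate the error floor of dimension-free methods at the solution of
\[
\eps/\mK(\eps)\asymp Ld\Delta^2 .
\]
Stochastic rounding, error feedback and averaging cannot lower it by more than a constant factor, since part (b) covers all of them.

The hard game contains a \emph{race}, in which each player can undo the other's last move. The race supplies gradients to both players but reveals nothing about the solution for many steps. Two slow routes do lead to the solution, one for each term of \eqref{eq:K}. Each route has a lock that opens only when the student is off the grid. When the lock on the generator's chain is closed, an extra variable gives the generator a different best response, so Assumption~\ref{a2} still holds.

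\subsection{Consequences}
Take $\kappa_x(t)=\max\{\kappa_0,A_xt^{1-2\theta_x}\}$ with $\theta_x\in[1/2,1]$, where $A_x\ge\kappa_0$ if $\theta_x=1/2$, and define $\kappa_y$ in the same way. Some truncation at large gaps is needed: a smooth function on $\R^d$ that satisfies a global \L ojasiewicz inequality with exponent in $(1/2,1]$ is constant~\cite[Theorem~2.1]{mkt}. For small $\eps$,
\[
\mK(\eps)=A\,\eps^{1-4\theta_x\theta_y},\qquad
A=A_xA_y\min\{A_x^{2\theta_y-1},A_y^{2\theta_x-1}\}.
\]
Unless both exponents are $1/2$, the sum in Theorem~\ref{thm:up} is geometric. We obtain the following bounds, with constants that may depend on the exponents.
\begin{center}
\begin{tabular}{lll}
\toprule
Condition & Queries & Error floor\\
\midrule
Exponents with $\theta_x\theta_y>1/4$ & $\Theta(A\eps^{1-4\theta_x\theta_y})$ & $\Theta\bigl((ALd\Delta^2)^{1/(4\theta_x\theta_y)}\bigr)$\\
Two-sided PL & $O(\kappa_x\kappa_y\log\frac{\eps_0}{\eps})$, $\ \Omega(\kappa_x\kappa_y)$ & $\Theta(\kappa_x\kappa_yLd\Delta^2)$\\
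\bottomrule
\end{tabular}
\end{center}

For $\theta_x=\theta_y=1$ the floor has order $(\sqrt d\,\Delta)^{1/2}$. So the linear floor of \cite[Theorem~4.1]{zhu} does not survive when convexity is relaxed to gradient dominance.

In the smooth PL case, $h=\max_y\mF(\cdot,y)$ is $O(\kappa_yL)$-smooth~\cite[Lemma~A.5]{nou}. The grid point nearest a minimizer therefore has $h-\min h=O(\kappa_yLd\Delta^2)$. The floor is $\kappa_x$ times larger than this rounding error.

\section{Conclusion}
One function of the two condition profiles determines both the cost of minimax training and the precision that the student needs. Several limits remain. For slowly varying profiles, including constant ones, our query bounds differ by up to a factor $\log(\eps_0/\eps)$, although the floor is tight. The floor lower bound covers fewer than $d^{1/6}$ queries, and we do not know whether it extends to every polynomial budget. We do not treat stochastic gradients or ReLU nonsmoothness inside $f$, and we do not verify Assumption~\ref{a2} for particular networks. For stochastic convex-concave problems, our results do not replace \cite[Theorem~4.1]{zhu}.

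\appendix
\section{Proofs for the Upper Bound}
Divide $\mF$ by $L$, rescaling the targets and the arguments of the profiles, so that $L=1$. Consider one stage. For small $c$, the hypothesis on $\Delta$ makes every gradient error at most $e:=\delta/2$. We use nothing else about $\mQ$, so the proof also applies with the players exchanged.

Let $h=\sup_y\mF(\cdot,y)$ and $h^*=\inf h$, and put
\[
\mF_z(x,y)=\mF(x,y)+\|x-z\|^2,\quad g_z(y)=\min_x\mF_z(x,y),\quad h_z=\inf_x\,[h(x)+\|x-z\|^2].
\]
The potential is
\[
V=[\mF_z(x,y)-g_z(y)]+[h_z-g_z(y)]+12\,[h_z-h^*].
\]
Each bracket is nonnegative. When $z=x$, each is at most $\gap(x,y)$.

\subsection{Key Lemmas}
\begin{lemma}[Descent]\label{lem:desc}
Let $a=\|x^+-x\|$ and $b=\|y^+-y\|$. Step 1 changes $V$ by at most $-\frac12(a^2+b^2)+\delta^2/4$. After a short step, $|\partial_x\mF_z|\le8\delta$ and $\gap_y\le\eta$.
\end{lemma}
\begin{proof}
The function $\mF_z(\cdot,y)$ is $1$-strongly convex, and its smooth part is $3$-smooth. The optimality condition of the proximal step gives
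\[
\mF_z(x^+,y)-\mF_z(x,y)\le-\tfrac32a^2+ea,\qquad |\partial_x\mF_z|(x^+,y)\le6a+e .
\]
So the minimizer $x(y)$ of $\mF_z(\cdot,y)$ is within $6a+e$ of $x^+$. The map $x(\cdot)$ is $1$-Lipschitz. By Danskin's theorem, $g_z+r_y$ has the $2$-Lipschitz gradient $\nabla_yf(x(y),y)$.

Put $I=\langle\nabla_yf(x^+,y),y^+-y\rangle-r_y(y^+)+r_y(y)$. The second proximal step gives $I\ge80b^2-eb$. Smoothness gives
\[
\mF_z(x^+,y^+)-\mF_z(x^+,y)\le I+\tfrac12b^2,\qquad g_z(y^+)-g_z(y)\ge I-(6a+e)b-b^2 .
\]
The total change in $V$ is therefore at most
\[
-\tfrac32a^2+ea-\tfrac{155}2b^2+12ab+3eb\le-\tfrac12a^2-b^2+e^2,
\]
where we used $12ab\le\frac12a^2+72b^2$, $ea\le\frac12a^2+\frac12e^2$ and $3eb\le\frac92b^2+\frac12e^2$.

After a short step, the optimality conditions give $|\partial_x\mF_z|\le6a+b+e\le8\delta$ and $|\partial_y\mF|\le81b+e\le82\delta$ at $(x^+,y^+)$. Since $t/\kappa_y(t)$ is increasing and $(82\delta)^2<\eta/\kappa_y(\eta)$, Assumption~\ref{a2} gives $\gap_y\le\eta$.
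\end{proof}

\begin{lemma}[Anchor]\label{lem:anchor}
If step 3 returns, then $\gap\le\eps$. If it moves the anchor, then $V$ decreases by at least $4\eta$.
\end{lemma}
\begin{proof}
Let $R=\|x-z\|$. Since $8\delta\le\sqrt\eta$, we have $|\partial_x\mF|\le2R+\sqrt\eta$.

If $R^2\le4\eta$, then $|\partial_x\mF|^2\le25\eta\le(\eps/2)/\kappa_x(\eps/2)$. Hence $\gap_x\le\eps/2$ and $\gap\le\eps/2+\eta\le\eps$.

Now let $R^2>4\eta$. Then $\gap_y\le R^2/4$, and strong convexity gives $\mF_z(x,y)-g_z(y)\le\frac12(8\delta)^2\le R^2/8$. Therefore
\[
h_x\le h(x)=\mF_z(x,y)-R^2+\gap_y\le h_z-\tfrac58R^2 ,
\]
and the last term of $V$ drops by at least $\frac{15}2R^2$. After the move, the first bracket is at most $\frac12|\partial_x\mF|^2\le\frac{25}8R^2$. The second exceeds the first by at most $\gap_y$. Their sum is thus at most $\frac{13}2R^2$, and it was nonnegative before. So $V$ drops by at least $R^2$.
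\end{proof}

\subsection{Main Proof}
\begin{proof}[Proof of Theorem~\ref{thm:up}]
Suppose a stage with target $\eps$ starts from a gap of at most $2\eps$. Then $V\le28\eps$ initially. By Lemmas~\ref{lem:desc} and~\ref{lem:anchor}, every iteration except the last lowers $V$ by at least $\delta^2/4$. The stage ends within $1+112\eps/\delta^2=O(\mK(\eps))$ iterations, at a gap of at most $\eps$. Since $t/\mK(t)$ is increasing, the hypothesis on $\Delta$ for the final target implies it for all earlier targets. Summing over the stages proves the theorem.
\end{proof}

\section{Proofs for the Lower Bounds}
The notation of this appendix is independent of Section~\ref{sec:alg} and Appendix~A. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. \emph{Smooth} means that the gradient is Lipschitz with an absolute constant, and second derivatives are understood almost everywhere. We write $t_\pm=\max\{\pm t,0\}$, entrywise for vectors. We fix a small absolute constant $\gamma>0$ and then a large absolute constant $N_0$.

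\subsection{The Hard Game}
Let $N,\tilde N,T$ be powers of two and $n,m$ positive integers, with $N_0\le N,\tilde N\le T\le n$. Put
\[
\tau=N^{-1/2},\quad M=T/N,\quad \nu=T^{-1/2},\quad \rho=M\nu,\quad \delta=\nu/(2\sqrt n).
\]
Then $\tau^2=M\nu^2=\rho\nu$ and $\nu\le\tau\le\rho$. A tilde denotes the same object with the players exchanged, which exchanges $N$ and $\tilde N$.

Define scalar functions by $\varphi(0)=\Psi(0)=0$ and
\[
\varphi'(t)=4\min\{t,1-t\}_+,\qquad \Psi'(t)=\min\{1,(2-t)_+\},\qquad \Phi(t)=\varphi\bigl(\tfrac{t+2}4\bigr).
\]
The function $\varphi$ rises from $0$ to $1$ on $[0,1]$, where $t^2\le\varphi(t)\le2t^2$. The function $\Psi$ is the identity up to $1$ and equals $3/2$ from $2$ on. Also $\Phi(1)=7/8$ and $\Phi'\ge1/4$ on $[-1,1]$.

The minimizing player owns the \emph{chain coordinates} $\bar x=(a,u,\tilde v)$ and the \emph{auxiliary vectors} $\xi,\zeta,\tilde\lambda\in\R^m$. The maximizing player owns $\bar y=(\tilde a,\tilde u,v)$ and $\tilde\xi,\tilde\zeta,\lambda$. Here $a\in\R^{n+1}$, $u\in\R^N$ and $v=(v_{ij})_{0\le i\le N,\,1\le j\le4M}$. We write $s=a_{n+1}$, $u_0=\tau$, $u_{N+1}=s$ and $p=(1-s_+^2)_+$.

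\paragraph{The race.}
For $1\le j\le n$, let $r_j=a_j-\tilde a_{j+1}-\delta$. Start from $D=0$ and process $r_1,\tilde r_1,\dots,r_n,\tilde r_n$ in this order. An increment $r_j$ replaces $D$ by
\[
\min\bigl\{1,\sqrt{D^2+(r_j)_+^2}\bigr\},
\]
and an increment $\tilde r_j$ acts in the same way on $\tilde D:=1-D$. From now on $D$ denotes the final value. Put
\[
P=(1-D^2-s_+^2)_+^2+\varphi\bigl((1+\delta)\varphi(4\tilde s)-s-\delta\bigr).
\]
The next term gives $a$ a gradient when $D$ is near $0$. Let $\alpha_j=(a_j+\delta)/\tau$, $\eta_j=\tilde a_j/\tau$ and $\eta_0=1$. For $0\le j\le n$, let
\[
\Sigma_j=\sum_{k=j}^n\Psi(\eta_k)_+^2,\qquad q_j=\bigl(\Psi(\eta_j)-\alpha_{j+1}/20\bigr)_+ ,
\]
and set
\[
Z=\sum_{j=0}^n\varphi(5-\Sigma_j)\,q_j^2+\|\alpha_-\|^2,\qquad W=\tfrac23\,\varphi(1-2D)\,\Psi(Z/7)\in[0,1].
\]

\paragraph{The routes and their locks.}
For $0\le i\le N$, define the selector
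\[
w_i=\varphi(4u_i/\tau-2)\ \varphi\Bigl(2-8\sum_{k=i+1}^N(u_k/\tau)_+^2\Bigr).
\]
If $w_i>0$, then $u_i>\tau/2$ and $u_k<\tau/2$ for $i<k\le N$. So at most one selector is nonzero. Let
\begin{gather*}
\chi=\varphi\Bigl(2-\frac{\|\xi\|^2}{25\nu^2}\Bigr)\varphi\Bigl(2-\frac{\|\tilde\zeta\|^2}{25\nu^2}\Bigr),\qquad
\ell=\frac{\|\xi+\lambda\|^2}{\rho^2},\\
b_i=\frac1{4M}\sum_{j=1}^{4M}\bigl[1-g_{ij}\Phi(v_{ij}/\nu)\bigr],\qquad
g_{i1}=\chi,\quad g_{ij}=\varphi(2v_{i,j-1}/\nu-1)\ \ (j\ge2),\\
\sigma=8\sum_{i=0}^Nw_ib_i-1-(\tilde s_+/\tau)^2-(\ell-2)_+^2,\\
U=\varphi(2-\ell)\sum_{i=0}^N\varphi(2w_i-1)\bigl[1-\Phi(u_{i+1}/\tau)\bigr]\in[0,1].
\end{gather*}
The factor $\chi$ is the lock, and $\sigma$ measures how far the selected block of $v$ is from completion. Always $\sigma\le7$, and
\begin{equation}\label{eq:sig}
\sigma>0\quad\Longrightarrow\quad \tilde s<3\tau\ \text{ and }\ \ell<5 .
\end{equation}
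Define
\[
H=p^2\Bigl[1+\tau^2\sum_{i=1}^N\bigl(1-\varphi(u_i/\tau)\bigr)
+\gamma\tau^2\bigl(\varphi(2-\sigma)U+\varphi(\sigma)W-3\sigma_+^2\bigr)\Bigr],
\]
and let $H^0$ be this expression with $\sigma$ replaced by $0$. Since $\varphi'(\sigma)\le4\sigma_+$,
\begin{equation}\label{eq:H}
\tfrac12p^2\le H\le3p^2,\qquad \partial_\sigma H\le-2\gamma\tau^2p^2\sigma_+,\qquad 0\le H^0-H\lesssim\tau^2\sigma_+^2 .
\end{equation}

\paragraph{The objective.}
Let
\[
\psi(\lambda)=\frac{\|\lambda\|^2}{2M}+\tfrac12(\|\lambda\|-3\rho)_+^2,\qquad
\Lambda=\tfrac12\|\xi\|^2+\tfrac12\|\zeta\|^2+\langle\lambda,\xi\rangle-\psi(\lambda).
\]
The unscaled game is
\[
F^\circ=E+\|(\bar x+\delta)_-\|^2-\|(\bar y+\delta)_-\|^2+\Lambda-\tilde\Lambda,\qquad
E=\frac{PH-\tilde P\tilde H}{P+\tilde P},
\]
with $E=0$ where $P+\tilde P=0$. Only the recursion for $D$ is asymmetric, and every property of $D$ used below also holds for $\tilde D$. It therefore suffices to treat the minimizing player.

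\subsection{Key Lemmas}
\begin{lemma}[Geometry of the race]\label{lem:race}
\leavevmode
\begin{enumerate}
\item[(a)] For each $J$, $D\ge\min\{1,\|((r_j)_+)_{j>J}\|\}-\|((\tilde r_j)_+)_{j>J}\|$.
\item[(b)] $D$ is nondecreasing in $a$. On $\{0<D<1\}$ it is $C^1$, with $\|\nabla_aD\|\ge1$.
\item[(c)] If $\Theta$ is smooth on $[0,1]\times\R$ and $\partial_1\Theta(0,\cdot)=\partial_1\Theta(1,\cdot)=0$, then $\Theta(D,s)$ is smooth.
\end{enumerate}
\end{lemma}
\begin{proof}
Regard $D$ as a function of the vector $\mathbf r$ of increments. We show by induction on their number that
\begin{equation}\label{eq:dist}
D=\min\{1,\dist(\mathbf r,\{D=0\})\},\qquad 1-D=\min\{1,\dist(\mathbf r,\{D=1\})\}.
\end{equation}
With no increments this holds because $\dist(\cdot,\emptyset)=\infty$. By symmetry, it is enough to append $D'=\min\{1,(D(\mathbf r)^2+t_+^2)^{1/2}\}$. Its zero set is $\{D=0\}\times(-\infty,0]$, which gives the first identity. In particular $D'$ is $1$-Lipschitz.

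For the second identity it remains to find, when $0<D'<1$, a point of $\{D'=1\}$ at distance $1-D'$. If $D(\mathbf r)>0$, move $\mathbf r$ toward its nearest point in $\{D=1\}$. Along this segment $D$ grows at unit speed, and we stop at the value $D(\mathbf r)/D'\le1$. If $t>0$, also move $t$ to $t/D'$. The new point lies in $\{D'=1\}$, at distance $(1/D'-1)D'=1-D'$. This proves \eqref{eq:dist}.

For (a), replace $\tilde r_j$ by $\min\{\tilde r_j,0\}$ for $j>J$. The new value of $D$ is at least the stated minimum, and $D$ is $1$-Lipschitz.

By \eqref{eq:dist}, both $D^2-\|\mathbf r\|^2$ and $\tilde D^2-\|\mathbf r\|^2$ are concave. On $\{0<D<3/4\}$ we have $D^2=(1-\sqrt{\tilde D^2})^2$, which is a convex, nonincreasing, $3$-Lipschitz function of $\tilde D^2$. Hence $D^2+3\|\mathbf r\|^2$ is locally convex there. So $D^2$ is $C^{1,1}$ on this set, with Hessian norm at most $6$. The same holds for $\tilde D^2$ on $\{1/4<D<1\}$. On $\{0<D<1\}$, then, $D$ is a $C^1$ distance function, and
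\[
\|\nabla_{\mathbf r}D\|=1,\qquad \|\nabla^2_{\mathbf r}D\|\lesssim1/\min\{D,1-D\}.
\]
The recursion is nondecreasing in each $r_j$ and nonincreasing in each $\tilde r_j$. Every increment contains exactly one coordinate of $a$, and contributes nonnegatively to $\nabla_aD$. This gives (b).

For (c), $|\partial_1\Theta|\lesssim\min\{D,1-D\}$. Thus $\partial_1\Theta\,\nabla D$ has a bounded derivative on $\{0<D<1\}$ and extends continuously by zero. The extension is Lipschitz. Since $D$ is Lipschitz, the chain rule holds with this extension also where $D\in\{0,1\}$.
\end{proof}

\begin{lemma}[Smoothness]\label{lem:smooth}
We have $P\le3p^2$ and $P+\tilde P\asymp p^2+\tilde p^2$. The function $F^\circ$ is smooth, and $\|\nabla E\|\lesssim1$.
\end{lemma}
\begin{proof}
The two terms of $P$ are at most $p^2$ and $\varphi(1-s)\le2p^2$. If $s,\tilde s\le1/4$, then $\min\{D,\tilde D\}\le1/2$ gives $P+\tilde P\gtrsim1$. If $\tilde s\ge1/4$, then $P\ge\varphi(1-s)\ge p^2/4$. This is $\gtrsim1$ when $s\le1/4$, and otherwise $\tilde P\ge\tilde p^2/4$ as well. The case $s\ge1/4$ is symmetric.

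Call a function \emph{tame} if its value, gradient and Hessian are $O(1)$, $O(1/\tau)$ and $O(1/\tau^2)$. Each $w_i$ is tame. Each $b_i$ is tame, because its gradient is $O(\sqrt M/(M\nu))$ and its block tridiagonal Hessian is $O(1/(M\nu^2))$. At most one selector is nonzero and $\rho\ge\tau$. Hence $U$ is tame, and $\sigma$ is tame on $\{\sigma>-1\}$.

For $W$, Lemma~\ref{lem:race}(c) handles $\varphi(1-2D)$, and we need only consider $Z$ on $\{Z<15\}$. Work in the variables $(\alpha,\eta)$. Each weight $\varphi(5-\Sigma_j)$ has bounded first and second derivatives, and vanishes unless $\Sigma_j<5$. Over these indices,
\begin{equation}\label{eq:q}
\textstyle\sum_jq_j^2\le(\sqrt5+\|\alpha_-\|/20)^2\lesssim1 .
\end{equation}
The functions $q_j^2$ depend on disjoint pairs of variables, and have gradients $O(q_j)$ and bounded Hessians. In the product rule for $\nabla^2Z$, the terms containing $\nabla^2q_j^2$ form a bounded block diagonal matrix. The other terms are bounded by \eqref{eq:q} and Cauchy--Schwarz. The gradient is bounded in the same way. So $W$ is tame and $H$ is smooth. The function $P$ is smooth by Lemma~\ref{lem:race}(c).

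Let $S=P+\tilde P$. The functions $P,\tilde P,H,\tilde H$ are smooth, nonnegative and $O(S)$, so their gradients are $O(\sqrt S)$. As a function of these four values, $E$ has first derivatives $O(1)$ and second derivatives $O(1/S)$. Thus on $\{S>0\}$ we have $|E|\lesssim S$, $\|\nabla E\|\lesssim\sqrt S$ and $\|\nabla^2E\|\lesssim1$. It follows that $\nabla E=0$ on $\{S=0\}$ and that $E$ is smooth. The remaining terms of $F^\circ$ are smooth.
\end{proof}

\begin{lemma}[The race does not stall]\label{lem:stall}
If $|s|<\tau$, $\sigma>1$, $D<\tau$ and $\|\alpha_-\|\le1$, then $\|\nabla_aW\|\gtrsim1/\tau$.
\end{lemma}
\begin{proof}
By \eqref{eq:q}, $Z<7$, so $\Psi'(Z/7)=1$. Let $J\ge0$ be the last index with $\Sigma_J\ge1$. Then $\Sigma_J<1+9/4$, so the weights with $j\ge J$ equal one. All contributions to $-\nabla_aW$ are nonnegative. It therefore suffices to show that $\sum_{j\ge J}q_j^2>1/4$.

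Suppose not. From $\Psi(\eta_j)_+\le q_j+(\alpha_{j+1})_+/20$ we get $\|((\alpha_j)_+)_{J<j\le n+1}\|\ge10$. Since $\alpha_{n+1}\le2$, the norm over $J<j\le n$ is at least $8$. The choice of $J$ gives $\|((\eta_j)_+)_{J<j\le n}\|<1$, and $\sigma>1$ gives $(\eta_{n+1})_+^2<6$. Now
\[
r_j/\tau=\alpha_j-\eta_{j+1}-2\delta/\tau,\qquad \tilde r_j/\tau=\eta_j-\alpha_{j+1},\qquad 2\delta\sqrt n\le\tau .
\]
Hence $\|((r_j)_+)_{j>J}\|\ge(8-3-1)\tau$ and $\|((\tilde r_j)_+)_{j>J}\|\le2\tau$. Lemma~\ref{lem:race}(a) gives $D\ge2\tau$, a contradiction.
\end{proof}

\begin{lemma}[Gradient domination]\label{lem:dom}
At every point, with $G=\|\nabla_xF^\circ\|$,
\begin{equation}\label{eq:dom}
\gap_x\lesssim G^2+\min\{1,NG^2\}+\tilde N^{-1}\min\{TG^2,\sqrt T\,G\}.
\end{equation}
\end{lemma}
\begin{proof}
Assume first that $P+\tilde P>0$. Put $\vartheta=P/(P+\tilde P)$ and $\beta=(H+\tilde H)/(P+\tilde P)\asymp1$. Then
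\[
\nabla E=\vartheta\nabla H-(1-\vartheta)\nabla\tilde H+\beta\bigl((1-\vartheta)\nabla P-\vartheta\nabla\tilde P\bigr).
\]

\emph{Step 1: signs.} Expand $-\nabla_{\bar x}F^\circ$ by the chain rule. By Lemma~\ref{lem:race}(b) and \eqref{eq:H}, every contribution is entrywise nonnegative, with two exceptions. Let $V$ be the sum of the nonnegative contributions, including the penalty term $2(\bar x+\delta)_-$. Its norm is at least that of any one of them.

The first exception, $e$, is the derivative of $\tilde H$ through $\tilde Z$. It is supported on $a_1,\dots,a_n$, vanishes if $D\le1/2$, and satisfies $\|e\|\lesssim\tilde\tau\tilde\sigma_+$.

The second, $e'$, is the derivative of $H$ through the selectors. It is supported on $u$ and has norm $O(\gamma\vartheta p^2\tau)$. Let $B=\|(\varphi'(u_i/\tau))_{1\le i\le N}\|$, so that $\|V_u\|\ge\vartheta p^2\tau B$. If $B<1$, let $i\in\{0,\dots,N\}$ be the last index with $u_i\ge\tau/2$. Then $u_i>3\tau/4$ and $\sum_{i<k\le N}(u_k/\tau)_+^2<1/16$. So $w_i=1$, all selectors have zero gradient, and $e'=0$. For small $\gamma$ we conclude that $\|e'\|\le\frac12\|V_u\|$ whatever the value of $B$. Writing $V'$ for the restriction of $V$ to $(s,u,\tilde v)$,
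\begin{equation}\label{eq:V}
G\ge\tfrac12\|V'\|,\qquad G\ge\tfrac12\|V\|-\|e\|,\qquad \|V\|^2\lesssim G^2+\tilde\tau^2\tilde\sigma_+^2 .
\end{equation}

Let $\nabla_\aux$ be the gradient in $(\xi,\zeta,\tilde\lambda)$. The auxiliary gradients of $U$, and of $\sigma$ where it is positive, are $O(1/\rho)$. Use $\tau^2/\rho=\nu$ and $E+\tilde H^0=\vartheta(H+\tilde H)+\tilde H^0-\tilde H$. For small $\gamma$ this gives
\begin{equation}\label{eq:aux}
\|\nabla_\aux E\|\le\nu/2,\qquad \|\nabla_\aux(E+\tilde H^0)\|\lesssim\nu(P+\tilde\sigma_+).
\end{equation}

\emph{Step 2: a bound on the gap.} Up to a function of $y$, $F^\circ$ is the sum of
\[
\Omega_1=E+\tilde H^0+\|(\bar x+\delta)_-\|^2\quad\text{and}\quad \Omega_2=\Lambda-\tilde\Lambda-\tilde H^0 .
\]
By \eqref{eq:H}, $0\le\Omega_1\lesssim P+\tilde\tau^2\tilde\sigma_+^2+\|V\|^2$.

For fixed $y$, $\Omega_2$ is a quadratic in $(\xi,\zeta)$ with identity Hessian, plus a function of $\tilde\lambda$. The Hessian of $\tilde H^0$ in $\tilde\lambda$ is $O(\gamma/\tilde M)$. So the function of $\tilde\lambda$ is the sum of a $1/(2\tilde M)$-strongly convex function and $\frac12(\|\tilde\lambda\|-3\tilde\rho)_+^2$. Suppose its gradient has norm $t$. Strong convexity bounds its suboptimality by $\tilde Mt^2$. The gradient of the second summand is within $3\tilde\rho$ of $\tilde\lambda$, so monotonicity of the gradient of the first puts the minimizer within distance $t+6\tilde\rho$. By convexity, the suboptimality is also at most $t(t+6\tilde\rho)$. Thus
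\[
\Omega_2-\inf_x\Omega_2\lesssim\omega(\|\nabla_\aux\Omega_2\|),\qquad
\omega(t):=t^2+\tilde N^{-1}\min\{Tt^2,\sqrt T\,t\}.
\]
We have $\omega(t+t')\le4\omega(t)+8\tilde Mt'^2$. Together with \eqref{eq:V} and \eqref{eq:aux}, this yields
\begin{equation}\label{eq:gapb}
\gap_x\lesssim\omega(G)+P+\tilde\tau^2\tilde\sigma_+^2 .
\end{equation}
If $P+\tilde P=0$, the same argument applies with $\nabla E=0$ and $V=2(\bar x+\delta)_-$. There $P=\tilde\sigma_+=0$, so \eqref{eq:dom} follows. In the other cases it remains to bound the last two terms of \eqref{eq:gapb}.

\emph{Step 3: the case $\vartheta<1/5$.} Here $P<\tilde P/4\le1/2$. Let $P_1,P_2$ be the two terms of $P$. If $P_1>0$, then $D<1$ and $D^2+s_+^2>1/4$, so Lemma~\ref{lem:race}(b) gives
\[
\|\nabla_aP_1\|^2\ge16P_1(D^2+s_+^2)\ge4P_1 .
\]
Also $(\partial_sP_2)^2=8P_2$. Hence $P\lesssim\|V\|^2\lesssim G^2+\tilde\tau^2\tilde\sigma_+^2$.

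We claim that $G\gtrsim\nu\tilde\sigma_+$. This gives $\tilde\tau^2\tilde\sigma_+^2\lesssim\tilde N^{-1}\min\{1,TG^2\}\le\omega(G)$ and finishes the case. Assume $\tilde\sigma>0$.

If $\|\zeta\|>5\nu$, the gradient in $\zeta$ and \eqref{eq:aux} give $G\ge\nu$.

If $\|\tilde\xi\|>5\nu$, note that $\nabla\tilde\psi(\tilde\lambda)$ is a positive multiple of $\tilde\lambda$. When $\langle\tilde\xi,\tilde\lambda\rangle\le0$, we have $\|\nabla\tilde\psi-\tilde\xi\|\ge\|\tilde\xi\|$. Otherwise \eqref{eq:sig} gives $\|\tilde\lambda\|\le\|\tilde\xi+\tilde\lambda\|<3\tilde\rho$, so $\|\nabla\tilde\psi\|\le3\nu$. In both cases the gradient in $\tilde\lambda$ gives $G\ge\nu$.

In the remaining case, $\tilde\chi=1$. By \eqref{eq:sig}, $s<1/2$. Then $\tilde s<1/4$, since otherwise $P\ge\varphi(1-s)>1/2$. So $\tilde p\ge1/2$. Because $\tilde\sigma>0$, some $i$ has $\tilde w_i>1/8$ and $\tilde b_i>1/8$. Since $\Phi(1)=7/8$, there is a first $j$ with $\tilde v_{ij}<\nu$, and $\tilde g_{ij}=1$. If $\tilde v_{ij}<-\nu$, the penalty gives $\|V'\|\ge\nu$. Otherwise $-\partial\tilde b_i/\partial\tilde v_{ij}\ge1/(16\tilde M\nu)$, and \eqref{eq:H} gives $\|V'\|\gtrsim\nu\tilde\sigma$. The claim follows from \eqref{eq:V}.

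\emph{Step 4: the case $\vartheta\ge1/5$.} By Lemma~\ref{lem:smooth} and \eqref{eq:sig}, $P+\tilde\tau^2\tilde\sigma_+^2\lesssim p^2\le1$. So it suffices to prove $G\gtrsim\tau p$.

If $s\ge\tau$, this follows from the derivative of the factor $p^2$ in $H$. If $s\le-\tau$, it follows from the penalty. If $\ell>1$, then $\|\nabla_\xi F^\circ\|\ge\rho-\nu/2\ge\tau/2$. We may therefore assume $|s|<\tau$ and $\ell\le1$.

Suppose $\sigma\le1$, so that $\varphi(2-\sigma)=1$. If $B\ge1$, then $\|V'\|\gtrsim\tau$. If $B<1$, take the index $i$ from Step~1, for which $w_i=1$ and $u_{i+1}<\tau$. The entry of $V'$ at $u_{i+1}$ is $\gtrsim\tau$. This comes from $U$ if $u_{i+1}\ge-\tau$, and from the penalty otherwise.

Suppose $\sigma>1$, so that $\varphi(\sigma)=1$ and $\tilde s_+^2<6\tau^2$. If $D<\tau$, then $e=0$, and either the penalty or Lemma~\ref{lem:stall} gives $\|V\|\gtrsim\tau$. Let $D\ge\tau$. We have $P\ge(P+\tilde P)/5\gtrsim1$ and $P_2\lesssim\tau^2$, so $1-D\gtrsim1$. Consequently
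\[
\partial_D\tilde P=4(1-D)\bigl(D(2-D)-\tilde s_+^2\bigr)_+\gtrsim D,
\]
and $\|V\|\gtrsim D$. The term $e$ vanishes for $D\le1/2$ and is $O(N_0^{-1/2})$ otherwise. For large $N_0$, \eqref{eq:V} gives $G\gtrsim D\ge\tau$.
\end{proof}

Call a chain coordinate \emph{dormant} if it lies in $(-\delta,0)$. We use two assignments of levels, each extended to the tilded variables by symmetry. In both, $a_j$ has level $j$.
\begin{itemize}
\item In the \emph{open} assignment, $u_i$ has level $iM$ and $v_{ij}$ has level $iM+j$.
\item In the \emph{locked} assignment, all $u_i$ and $v_{ij}$ have level $n+1$.
\end{itemize}

\begin{lemma}[Hidden coordinates]\label{lem:hide}
On the set where all coordinates of level at least $k$ are dormant, $F^\circ$ does not depend on the coordinates of level greater than $k$. This holds for the open assignment when $1\le k\le T$. It holds for the locked assignment when $1\le k\le n$ and $\|\xi\|,\|\zeta\|>\sqrt{50}\,\nu$.
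\end{lemma}
\begin{proof}
The penalties ignore dormant coordinates. For $j>k$, the increments containing $a_j$ are negative, and the terms of $Z$ and $\tilde Z$ ignore $a_j$. Both $s$ and $\tilde s$ are dormant, so $s_+=\tilde s_+=0$ and the second terms of $P$ and $\tilde P$ vanish. Also $u_N$ is dormant, so $w_N=0$ and $U$ ignores $s$.

A dormant $v_{ij}$ can enter only through $w_ig_{ij}\Phi(v_{ij}/\nu)$. Suppose its open level exceeds $k$. If $j\ge2$, then $v_{i,j-1}$ is dormant and $g_{ij}=0$. If $j=1$, then $u_i$ is dormant and $w_i=0$. In the locked case $\chi=\tilde\chi=0$, so every $g_{ij}$ and $\tilde g_{ij}$ vanishes.

A dormant $u_i$ can enter only through $\varphi(2-\sigma)U$, and only if $w_{i-1}>1/2$ and $\ell<2$. Suppose its level exceeds $k$. In either assignment $v_{i-1,j}$ is dormant for $j\ge M$, so $b_{i-1}\ge3/4$. Then $\sigma>2$ and $\varphi(2-\sigma)=0$.
\end{proof}

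\begin{lemma}[Large coordinates]\label{lem:large}
The partial derivative of $E$ in any chain coordinate larger than $2n+2$ is zero.
\end{lemma}
\begin{proof}
The dependence on each $u_i$ and $v_{ij}$ has saturated by then. If $s\ge1$, then $P=0$ and $E=-\tilde H^0$, which does not depend on $a$. If $\tilde s\ge1$, then $E=H^0$, which does not depend on $a_1,\dots,a_n$.

Let $s,\tilde s<1$ and $a_j>2n+2$. The functions $Z,\tilde Z$ are locally constant in $a_j$. The sequence $a_j,\tilde a_{j+1},a_{j+2},\dots$ falls below $1$ within $n$ steps. So $r_j$ or a later increment exceeds $1$. That increment resets $D$ to $0$ or $1$, and the final $D$ is locally independent of $a_j$.
\end{proof}

\subsection{Main Proof}
\begin{proof}[Proof of Theorem~\ref{thm:low}]
Put $n=\lfloor d^{1/6}\rfloor$, $m=\lfloor d/8\rfloor$ and $R=20n^{3/2}$. We choose $N,\tilde N,T$ in Step~3.

\emph{Step 1: embedding.} Each player has at most $11n$ chain coordinates. Split $x=(x',x^1,x^2,\tilde\lambda)$ with $x'\in\R^{d-3m}$ and $x^1,x^2\in\R^m$. Let $O$ be a uniformly random matrix with orthonormal columns in $\R^{d-3m}$, one for each coordinate of $\bar x$. The map
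\[
\pi(x')=2R\,\Psi\bigl(\|x'\|/2R\bigr)\,x'/\|x'\|
\]
is the identity for $\|x'\|\le2R$. It is $1$-Lipschitz, takes values of norm at most $3R$, and has second derivative $O(1/R)$. Substitute
\[
\bar x=O^\top\pi(x')-\tfrac\delta2\mathbf 1,\qquad
\xi=x^1-\tfrac{8\nu}{\sqrt m}\mathbf 1,\qquad \zeta=x^2-\tfrac{8\nu}{\sqrt m}\mathbf 1,
\]
and do the same for $y$ with an independent matrix $\tilde O$. Define
\[
\hat F=F^\circ+(\|x'\|-R)_+^2-(\|y'\|-R)_+^2 .
\]
The chain gradients of $F^\circ$ are $O(R)$ at these points. So $\hat F$ is $L_0$-smooth for an absolute constant $L_0$.

We check that $\hat F$ also satisfies \eqref{eq:dom}. Its $\gap_x$ exceeds that of $F^\circ$ by at most $(\|x'\|-R)_+^2$. It is thus enough to show
\begin{equation}\label{eq:wrap}
\|\nabla_xF^\circ\|+(\|x'\|-R)_+\lesssim\|\nabla_x\hat F\| .
\end{equation}
This is clear for $\|x'\|\le R$.

Let $R<\|x'\|\le2R$. Consider an entry of $O^\top x'$ with absolute value above $3n$. If it is positive, the corresponding partial derivative of $F^\circ$ is zero by Lemma~\ref{lem:large}. If it is negative, that derivative is negative, because the penalty dominates $\nabla E$. Hence
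\[
\langle O\nabla_{\bar x}F^\circ,x'\rangle\ge-3n\sqrt{11n}\,\|\nabla_{\bar x}F^\circ\|\ge-\tfrac12\|x'\|\,\|\nabla_{\bar x}F^\circ\| .
\]
The two parts of $\nabla_{x'}\hat F$ therefore form an angle of at most $120^\circ$, which gives \eqref{eq:wrap}.

Let $\|x'\|>2R$. The term $\|(\bar x+\delta)_-\|^2$ is nondecreasing along rays. So the radial derivative of $\hat F$ is at least $2(\|x'\|-R)-O(1)\ge\|x'\|/2$. Since $\|\nabla_{\bar x}F^\circ\|\lesssim R$, \eqref{eq:wrap} follows again.

The gradient of $\hat F$ at the origin is $O(1)$, so its gap there is $O(1)$ by \eqref{eq:dom}. Suppose $s\le0$. The maximizing player can choose $\tilde s=1$ and set all its other variables in $F^\circ$ to zero, using a vector $y'$ of norm at most $R$. Then $\tilde P=0$ and $\hat F\ge H\ge1/2$. By symmetry,
\begin{equation}\label{eq:far}
s,\tilde s\le0\quad\Longrightarrow\quad \hat F\text{ has duality gap at least }1 .
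\end{equation}

\emph{Step 2: random rotation.} Fix the random seed of the algorithm, and treat its output as one more query, which needs no answer. Use the open assignment for an algorithm with fewer than $T$ queries. Use the locked assignment for one with fewer than $n$ queries, all of which satisfy $\|\xi\|,\|\zeta\|\ge8\nu$.

Consider a simulated run in which query $k$ is answered with all chain coordinates of level greater than $k$ frozen at $-\delta/2$. In this run, query $k$ depends only on the columns of $O,\tilde O$ of level less than $k$. Given those columns, every other column is uniform on the unit sphere of a subspace of dimension at least $d/2$. A uniform unit vector in dimension $d'$ has inner product at least $t$ in absolute value with a fixed unit vector with probability at most $2e^{-d't^2/2}$. Hence a given coordinate of level at least $k$ fails to be dormant at query $k$ with probability at most
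\[
2\exp\Bigl(-\frac d4\Bigl(\frac{\delta}{6R}\Bigr)^2\Bigr)\le2e^{-c'n}.
\]
Here $c'>0$ is absolute, and we used $\delta\ge1/(2n)$ and $d\ge n^6$. There are at most $22n^2$ such events. For large $N_0$, none occurs with probability at least $9/10$.

In that case Lemma~\ref{lem:hide} shows, by induction on $k$, that the simulated run is the true run. At the output, $s$ and $\tilde s$ are dormant, so \eqref{eq:far} applies.

\emph{Step 3: scaling.} Let $\mF(x,y)=2\eps\,\hat F(\mu x,\mu y)$ with $\mu^2=L/(2\eps L_0)$. This game is $L$-smooth and has gap $O(\eps)$ at the origin. Its gap is at least $2\eps$ at the points described by \eqref{eq:far}. Write $t=\gap_x$ and $\Gamma=\|\nabla_x\mF\|^2/L$. By \eqref{eq:dom}, there is an absolute constant $C_1\ge1$ such that
\begin{equation}\label{eq:three}
t\le C_1\max\Bigl\{\Gamma,\ \min\{\eps,N\Gamma\},\ \frac\eps{\tilde N}\min\bigl\{T\Gamma/\eps,\sqrt{T\Gamma/\eps}\bigr\}\Bigr\}.
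\end{equation}
Put $c_1=C_1^{-2}$ and $\kappa_0=2N_0/c_1$. Let $N$, $\tilde N$ and $T$ be the largest powers of two not exceeding
\[
c_1\kappa_x(\eps),\qquad c_1\kappa_y(\eps),\qquad c_1\min\{N\kappa_y(\eps/N),\ \tilde N\kappa_x(\eps/\tilde N)\},
\]
respectively. Then $N,\tilde N\ge N_0$ and $T\ge N\tilde N$. By \eqref{eq:prof}, $\mK(\eps)\lesssim T\le\mK(\eps)$. In particular $T\le n$.

We verify Assumption~\ref{a2}, namely $t\le\kappa_x(t)\Gamma$ for $t>0$, according to which term attains the maximum in \eqref{eq:three}.
\begin{itemize}
\item For the first term, use $\kappa_x\ge\kappa_0\ge C_1$.
\item For the second, $t\le C_1\eps$. So $\kappa_x(t)\ge\kappa_x(\eps)/C_1\ge C_1N$, while $t\le C_1N\Gamma$.
\item For the third, put $t_0=\eps/\tilde N$. Then $T\Gamma/\eps\ge c_1(t/t_0)\max\{1,t/t_0\}$. With \eqref{eq:prof}, this gives $\kappa_x(t)\Gamma\ge c_1\tilde N\kappa_x(t_0)\,t/T\ge t$.
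\end{itemize}
The condition for $y$ is symmetric. Part (a) now follows from Step~2 with the open assignment.

For part (b), the grid has spacing $\mu\Delta$ in the variables of $\hat F$. For large $C$, the hypothesis $Ld\Delta^2\ge C\eps/\mK(\eps)$ implies $8\nu/\sqrt m\le\mu\Delta/2$. The origin is then a nearest grid point to $\frac{8\nu}{\sqrt m}\mathbf 1$, so every grid query has $\|\xi\|,\|\zeta\|\ge8\nu$. Step~2 with the locked assignment completes the proof.
\end{proof}

\end{document}
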